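# Statistical inference for discretely sampled stochastic functional differential equations whose noise vanishes at an unknown level

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar stochastic delay equation with small noise $\varepsilon$ is sampled with step $1/n$. Its diffusion coefficient vanishes when the delayed state, an integral of the past against a delay measure $\mu$, passes an unknown level. Without such a zero, drift and diffusion parameters are estimated with errors of order $\varepsilon$ and $n^{-1/2}$ for every $\mu$. We show that a zero multiplies both errors by $(n^{-1}+\varepsilon n^{-(1+D)/2})^{1/2}$, where $D$ is the correlation dimension of $\mu$. Explicit estimators attain these rates, and no estimator improves on them. For a point delay the errors are of order $\varepsilon^{3/2}n^{-1/4}$ and $\varepsilon^{1/2}n^{-3/4}$, and a single passage gives a bivariate Student limit with two degrees of freedom.

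## 1. Introduction

On a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},P)$, let $W$ be a Wiener process started at time $-\delta$. We study the scalar stochastic functional differential equation
$$
\begin{cases}
dX_t=b\big(X_t,H(X_{t-\cdot}),\alpha_0\big)\,dt+\varepsilon\,\sigma\big(H(X_{t-\cdot})-\beta_0\big)\,dW_t,& t\in[0,1],\\
X_t=\phi(t)+\varepsilon\kappa W_t,& t\in[-\delta,0],
\end{cases}\tag{1.1}
$$
where $H(X_{t-\cdot})=\int X_{t-u}\,\mu(du)$, $\kappa\ge0$ and $\sigma(0)=0$. The data are the values of $X$ at the points $t_k=k/n$ of $[-\delta,1]$. We want to estimate $\theta_0=(\alpha_0,\beta_0)\in\mathbb R^2$ as $\varepsilon\to0$ and $\sqrt n\,\varepsilon\to\infty$.

Nemoto and Shimizu [13] treated this sampling scheme for delay equations with a uniformly nondegenerate diffusion coefficient, extending work on diffusions by Sørensen and Uchida [18] and Gloter and Sørensen [4]. Their estimator is asymptotically normal with errors of order $(\varepsilon,n^{-1/2})$, whatever $\mu$ is. They remark that nondegeneracy is somewhat restrictive. It excludes, for instance, noise proportional to the deviation of the delayed state from a set point. We ask what happens to the estimation problem when the delayed state passes through a zero of the noise.

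Delay gives this question its own character. The argument of $\sigma$ was generated earlier, when the noise was active, so it can be rough at the moment it passes the zero. How rough it is depends on $\mu$. If $\mu$ has correlation dimension $D$, the delayed state moves by about
$$
\rho=n^{-1}+\varepsilon n^{-(1+D)/2}
$$
during one sampling interval. One then expects about $n\rho$ intervals on which it lies within $\rho$ of $\beta_0$, each carrying information of order $\rho^{-2}$ on $\beta_0$. We prove that the optimal errors are indeed $\sqrt{\rho/n}$ for $\beta_0$ and $\varepsilon\sqrt\rho$ for $\alpha_0$. For a point delay we also find the limit law. It is not normal, because the time spent near the level stays random as $\varepsilon\to0$.

Other work on inference for delay equations, such as Küchler and Sørensen [11], Reiß [15] and Kutoyants [12], concerns additive noise. For Markov diffusions, Ning and Shimizu [14] allow a zero of the volatility at a known boundary point and obtain the usual rate. The closest nonregular problem is the estimation of a level at which the volatility jumps, studied by Brutsche and Rohde [3] and Brutsche, Hahn and Rohde [2]. Local time enters their limits too, but those limits are of Poisson type. We know of no earlier estimation rate governed by the dimension of a delay measure.

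Several of our tools are borrowed. The occupation estimates use the Fourier method of Berman [1] and the second moment method as in Kahane [10]. The square-root cancellation in Lemma 4 is of the kind found by Jacod [8] and by Hu, Nualart and Xu [7]. The lower bound uses a parametrization of the unobserved bridges that comes from Monte Carlo inference; see Roberts and Stramer [17] and Golightly and Wilkinson [5].

Section 2 lists notation and assumptions, and Section 3 states the theorems. Section 4 gives examples. Section 5 contains the proofs.

## 2. Notation and assumptions

### 2.1 Notation

**(N1)** $Y_t=H(X_{t-\cdot})-\beta_0$. We put $\gamma_t=\kappa$ for $t<0$ and $\gamma_t=\sigma(Y_t)$ for $t\ge0$. The same objects for $\varepsilon=0$ are $X^0,Y^0,\gamma^0$.

**(N2)** $I_k=[t_{k-1},t_k]$ and $\Delta_kX=X_{t_k}-X_{t_{k-1}}$. With the discretization of $H$ used in [13],
$$
h_k=\int X_{t_{k-1}-\lfloor nu\rfloor/n}\,\mu(du),\qquad P_k(\alpha)=\Delta_kX-\tfrac1n\,b(X_{t_{k-1}},h_k,\alpha).
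$$

**(N3)** With $D$ as in (A3) below, $a=(1+D)/2$, $\rho=n^{-1}+\varepsilon n^{-a}$ and $N=n\rho$.

**(N4)** $w(u)=e^{-u^2/2}$ and $\psi(u)=uw(u)$. The density of $\mathcal N(0,y^2)$ is $\varphi_y$. We write $f\asymp g$ if $f/g$ stays between two positive constants.

### 2.2 Assumptions

**(A1)** $b(x,y,\alpha)=b_0(x,y)+\alpha b_1(x,y)$. The functions $b_0,b_1,\sigma$ are Lipschitz, and $\phi\in C^1$.

**(A2)** $\sigma(y)=y+O(y^2)$ as $y\to0$, and $\sigma(y)\ne0$ for $y\ne0$.

**(A3)** $\mu$ is a probability measure on $[\tau,\delta]$, where $\delta/2<\tau\le\delta$. For some $D\in[0,1]$,
$$
(\mu\otimes\mu)\{(u,u'):|u-u'|\le h\}\asymp h^D,\qquad 0<h\le1.
$$

**(A4)** The set $\mathcal T=\{t\in[0,1]:Y^0_t=0\}$ is a nonempty finite subset of $(0,1)$. At each $t_*\in\mathcal T$, the function $Y^0$ has a nonzero derivative and $b_1(X^0_{t_*},\beta_0)\neq0$. Moreover, $|\gamma^0|$ is bounded away from zero on a neighbourhood of $[t_*-\delta,t_*-\tau]$.

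**(A5)** $\varepsilon=\varepsilon_n\to0$ and $\sqrt n\,\varepsilon\to\infty$.

**Remark 1.** Condition (A5) is the asymptotic regime of [13]. Condition (A4) says that the level is crossed transversally, and that the noise was active when the delayed state was generated. The restriction $\tau>\delta/2$ is technical. It makes the delayed state nearly Gaussian around a crossing (Lemma 2), and we have not removed it.

## 3. Main theorems

For (1.1), the local-Gauss contrast of [13] has a pole at every point $\beta=h_k$. We use local weights instead. A preliminary estimator of the level averages the $h_k$ over the times at which consecutive increments nearly agree:
$$
\tilde\beta=\frac{\sum_{k\le n-3}\chi_kh_k}{\sum_{k\le n-3}\chi_k},\qquad
\chi_k=\Big(1+\frac{n}{\varepsilon^2\rho^2}\sum_{i=1}^3(\Delta_{k+i}X-\Delta_kX)^2\Big)^{-2}.
$$
For a trial level $\beta$, put $w_k=w((h_k-\beta)/\rho)$. Let $\alpha^*(\beta)$ minimize the quadratic function $\sum_{k=1}^nw_kP_k(\alpha)^2$, and set
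$$
\beta^*(\beta)=\beta-\frac{\sum_{k=1}^n w_k(h_k-\beta)\big\{\frac n{\varepsilon^2}P_k(\alpha^*(\beta))^2-\frac12(h_k-\beta)^2-\frac12(h_{k+1}-\beta)^2\big\}}{2\rho^2\sum_{k=1}^nw_k}.
$$

**Definition 1.** The estimators are $\hat\beta=\beta^*(\beta^*(\tilde\beta))$ and $\hat\alpha=\alpha^*(\hat\beta)$.

They use no knowledge of $\sigma$ beyond (A2). The first theorem gives their rates.

**Theorem 1.** *Under (A1)–(A5),*
$$
\hat\alpha-\alpha_0=O_P\big(\varepsilon\sqrt\rho\big),\qquad \hat\beta-\beta_0=O_P\big(\sqrt{\rho/n}\big).
$$
*The same error bounds hold uniformly over true parameters within distance $\varepsilon$ of $\theta_0$.*

The second theorem shows that these rates are optimal. Let $P^n_\theta$ be the law of the data under $\theta$.

**Theorem 2.** *Assume (A1)–(A5). If $\theta_n=(\alpha_n,\beta_n)$ satisfies $\alpha_n-\alpha_0=o(\varepsilon\sqrt\rho)$ and $\beta_n-\beta_0=o(\sqrt{\rho/n})$, then*
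$$
\|P^n_{\theta_n}-P^n_{\theta_0}\|_{TV}\to0 .
$$
*Hence no estimator satisfies the uniform bound of Theorem 1 with either rate replaced by one of smaller order, even if the other parameter is known.*

The third theorem gives the limit law for a point delay on the sampling grid.

**Theorem 3.** *Assume (A1)–(A5). Let $\mu$ be the unit mass at $\delta$, let $n\delta\in\mathbb N$, and let $\mathcal T=\{t_*\}$ with $t_*\neq\delta$. Put $v=\dot Y^0_{t_*}$, $g=b_1(X^0_{t_*},\beta_0)$ and $\gamma_*=\gamma^0_{t_*-\delta}$. Then*
$$
\begin{pmatrix}\varepsilon^{-3/2}n^{1/4}(\hat\alpha-\alpha_0)\\ \varepsilon^{-1/2}n^{3/4}(\hat\beta-\beta_0)\end{pmatrix}
\xrightarrow{d}\frac1{\sqrt{\mathsf e}}\begin{pmatrix}c_\alpha \mathsf z_1\\ c_\beta \mathsf z_2\end{pmatrix},
$$
*where $\mathsf z_1,\mathsf z_2$ are standard normal, $\mathsf e$ is standard exponential, the three are independent, and*
$$
c_\alpha^2=\frac{|v|(1+\gamma_*^2)}{4\sqrt\pi\,g^2},\qquad c_\beta^2=\frac{|v|(45+45\gamma_*^2+8\gamma_*^4)}{96\sqrt\pi}.
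$$

The limit is a bivariate Student law with two degrees of freedom, so it has infinite variance. We do not claim that the constants $c_\alpha,c_\beta$ are the smallest possible.

## 4. Examples

Take $\delta<1/2$, $\alpha_0>0$, $\phi\equiv1$ and
$$
dX_t=\alpha_0H(X_{t-\cdot})\,dt+\varepsilon\big(H(X_{t-\cdot})-\beta_0\big)\,dW_t .
$$
The function $H(X^0_{t-\cdot})$ is nondecreasing and has a positive derivative on $(\delta,1)$. Thus (A4) holds whenever $\beta_0$ lies strictly between its values at $\delta$ and at $1$. Theorems 1 and 2 give the following optimal errors for $\beta_0$. Those for $\alpha_0$ are $\sqrt n\,\varepsilon$ times larger.

| Delay measure on $[\tau,\delta]$ | $D$ | Optimal error for $\beta_0$ |
|---|---|---|
| finitely many atoms | $0$ | $\varepsilon^{1/2}n^{-3/4}$ |
| density $\propto(u-\tau)^{p-1}$, $0<p<1/2$ | $2p$ | $n^{-1}+\varepsilon^{1/2}n^{-(3+2p)/4}$ |
| middle-third Cantor measure | $\log_32$ | $n^{-1}+\varepsilon^{1/2}n^{-(3+\log_32)/4}$ |
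| square integrable density | $1$ | $n^{-1}$ |

For a point delay with $n\delta\in\mathbb N$ and $1<\beta_0<1+\alpha_0\delta$, Theorem 3 applies with $v=\alpha_0$, $g=\beta_0$ and $\gamma_*=1-\beta_0$.

## 5. Proofs

We assume (A1)–(A5) throughout, take $n$ large, and continue $X$ slightly beyond time $1$. Constants $c,C>0$ do not depend on $n$. By (A5),
$$
N\ge1,\qquad \rho\le2\varepsilon/\sqrt n,\qquad N\rho\to0,\qquad N/(\varepsilon\sqrt n)=o(\sqrt N).\tag{5.1}
$$
By passing to subsequences we may assume that either $N$ is bounded or $N\to\infty$. In the second case $D<a<1$ and $\rho\sim\varepsilon n^{-a}$. We use the following notation.

**(N5)** $U_k=(h_k-\beta_0)/\rho$, $\ d_k=U_{k+1}-U_k$, $\ e_k(s)=Y_{t_{k-1}+s/n}/\rho-U_k$, and
$$
\omega_k=1+|d_k|+\sup_{0\le s\le4}|e_k(s)|,\qquad \varsigma_k^2=\frac n{\rho^2}\int_{I_k}\gamma_t^2\,dt .
$$
Since $\tau>0$, the variables $U_k,\omega_k,\varsigma_k,\dots,\varsigma_{k+3}$ are $\mathcal F_{t_{k-1}}$-measurable.

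**Lemma 1.** *For every $p\ge2$, $\ \|\sup_t|X_t-X^0_t|\|_p\le C\varepsilon$ and $\max_k\|\omega_k\|_p\le C$.*

**Proof.** The first bound follows from the Burkholder–Davis–Gundy and Gronwall inequalities. By (A3), for $0<h\le1$,
$$
\int\mu((r,r+h])^2dr=\iint(h-|u-u'|)_+\,\mu(du)\mu(du')\asymp h^{2a}.\tag{5.2}
$$
Since $Y_t-Y_s=\int\mu((s-r,t-r])\,dX_r$ for $s<t$, we get $\|Y_t-Y_s\|_p\le C(|t-s|+\varepsilon|t-s|^a)$. Likewise, each of $\rho d_k$ and $\rho e_k(s)$ equals $\int f\,dX$ for a deterministic $f$ with
$$
|f(r)|\le\mu_n(t_k-r),\qquad \mu_n(u):=\mu([u-3/n,u+3/n]).\tag{5.3}
$$
Here $\int\mu_n=6/n$ and $\int\mu_n^2\le Cn^{-2a}$. So $d_k$ and $e_k(0)$ are bounded in $L^p$, and Kolmogorov's criterion bounds the supremum over $s$. ∎

Call $I=[t_*-M\varepsilon,t_*+M\varepsilon]$, for $t_*\in\mathcal T$, a *window*. By Lemma 1 and (A4), the following holds with probability arbitrarily close to one if the constant $M$ is large. Both $Y_t$ and $U_k$ change sign in each window. For $t_k$ outside the windows, $\rho|U_k|$ and $\rho\varsigma_k$ are at least $c\operatorname{dist}(t_k,\mathcal T)$. On this event, for every $p$,
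$$
\sum_{t_k\text{ outside the windows}}\big(\omega_k^pU_k^{-2}+\varsigma_k^{-2}\big)=O_P(n\rho^2/\varepsilon)=o_P(1).\tag{5.4}
$$
In Lemmas 3–5 we may therefore fix $M$ and work in one window. It contains $O(n\varepsilon)$ sampling times.

Because $\delta<2\tau$, we can choose
$$
-\delta<s_0<s_1<t_*-\delta\le t_*-\tau<s_2<s_0+\tau
$$
and constants $c_0,C_0>0$ with $2c_0\le|\gamma^0|\le C_0/2$ on $[s_0,s_2]$. Near $t_*$, the variables in (N5) depend only on the path on $[s_1,s_2]$. Let $\mathcal Q$ be the class of Gaussian models
$$
X_s=X^0_s+\varepsilon(\zeta+A_s+S_s),\qquad s\in[s_1,s_2],
$$
with the following properties:

- $\zeta,A,S$ are independent and centred Gaussian, and $\zeta\sim\mathcal N(0,1)$;
- $S$ is stationary with spectral density $c_0^2(2\pi\lambda^2)^{-1}1_{\{|\lambda|>1\}}$;
- the increments of $A+S$ have the law of those of $\int\bar\gamma\,dW$, for a deterministic $\bar\gamma$ with $c_0\le|\bar\gamma|\le C_0$.

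**Lemma 2.** *Let $\mathcal B_n$ be Borel sets of paths on $[s_1,s_2]$. If $\sup_{Q\in\mathcal Q}Q(X\in \mathcal B_n)\to0$, then $P(X\in \mathcal B_n)\to0$.*

**Proof.** Condition on $\mathcal F_{s_0}$. By Lemma 1 we may assume $\sup_{s\le s_0}|X_s-X_s^0|\le K\varepsilon$ for a fixed $K$. Since $s_2<s_0+\tau$, the function $\gamma$ is now deterministic on $[s_0,s_2]$, and $c_0\le|\gamma|\le C_0$ there.

Replace the drift on $[s_0,s_2]$ by $\dot X^0$. The two drifts differ by $O(\varepsilon)$ in conditional $L^2$. By Girsanov's theorem, the original law has bounded relative entropy with respect to the new one. Under the new law, $(X_{s_1}-X^0_{s_1})/\varepsilon$ is normal with bounded mean and variance $\asymp1$, and it is independent of the later increments.

Next take independent Wiener processes $W'$ (two-sided) and $W''$. Let $S$ be the stationary part of $c_0W'$ carried by the frequencies $|\lambda|>1$, and put
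$$
A_s=c_0(W'_s-W'_{s_1})-(S_s-S_{s_1})+\int_{s_1}^s(\gamma^2-c_0^2)^{1/2}dW''.
$$
This defines a model $Q\in\mathcal Q$ whose increments have the same law as under the new law. Given the increments, $\zeta+S_{s_1}$ is normal with variance $\asymp1$ and with mean bounded in $L^2$. So the new law has bounded relative entropy with respect to $Q$. Now apply twice the inequality $P_1(\mathcal B)\log(1/P_2(\mathcal B))\le \mathrm{KL}(P_1|P_2)+\log2$. ∎

Thus bounds in probability may be proved under $Q$, uniformly in $Q\in\mathcal Q$. Under $Q$, the variable $\zeta$ shifts all $Y_t$ and $h_k$ by $\varepsilon\zeta$ and does not affect $d_k,e_k,\omega_k$. The bound on $\omega_k$ in Lemma 1 still holds, and $\operatorname{Var}(Y_t-Y_s)\asymp\varepsilon^2|t-s|^{2a}$. For $F\ge0$ and $V$ independent of $\zeta$,
$$
E_QF(\varepsilon\zeta,V)\le\varepsilon^{-1}E_Q\int F(x,V)\,dx.\tag{5.5}
$$

Suppose $a<1$, and let $\nu(d\lambda)=|\hat\mu(\lambda)|^2(2\pi\lambda^2)^{-1}d\lambda$. By Plancherel's theorem, (5.2) reads $\int|e^{i\lambda h}-1|^2\nu(d\lambda)\asymp h^{2a}$. For $\Lambda\ge1$ this gives
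$$
\nu(|\lambda|>\Lambda)\asymp\Lambda^{-2a},\qquad\int_{|\lambda|\le\Lambda}\lambda^2\nu(d\lambda)\le C\Lambda^{2-2a}.\tag{5.6}
$$
Indeed, averaging over $h\le1/\Lambda$ gives the upper tail bound, and dyadic summation gives the second bound. Taking $h=c/\Lambda$ with $c$ small then gives the lower tail bound.

Let $R^\Lambda_t$ be the part of $\varepsilon\int S_{t-u}\mu(du)$ carried by $|\lambda|>\Lambda$. It is stationary and independent of $Y-R^\Lambda$. By (5.6) there is $c_1>0$ such that, for $0<h\le c_1/\Lambda$,
$$
\operatorname{Var}R^\Lambda_t\asymp\varepsilon^2\Lambda^{-2a},\qquad \operatorname{Var}(R^\Lambda_{t+h}-R^\Lambda_t)\asymp\varepsilon^2h^{2a},\qquad \operatorname{Cov}(R^\Lambda_{t+h},R^\Lambda_t)\ge0.\tag{5.7}
$$

**Lemma 3.** *(i) For every $p$, $\ \sum_k\omega_k^p/(1+U_k^2)=O_P(N)$. (ii) $\sum_k\varsigma_k^{-2}=O_P(N)$.*

**Proof.** (i) By (5.5), each of the $O(n\varepsilon)$ terms in a window has $Q$-expectation at most $C\rho/\varepsilon$.

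(ii) Let $\bar U_k$ and $\vartheta_k$ be the mean and the standard deviation of $s\mapsto U_k+e_k(s)$ on $[0,1]$. By (A2), with probability tending to one, $\varsigma_k^2\ge c(\bar U_k^2+\vartheta_k^2)$ throughout the window.

If $N$ is bounded, the claim follows from two consequences of (5.5), valid for every $\eta>0$:
$$
Q\big(\min_k|\bar U_k|\le\eta\big)\le CN\eta,\qquad E_Q\sum_k(\bar U_k^2+\eta^2)^{-1}\le CN/\eta.
$$

Let $N\to\infty$. By (5.5), $E_Q(\bar U_k^2+\vartheta_k^2)^{-1}\le\pi(\rho/\varepsilon)E_Q\vartheta_k^{-1}$, so it suffices to bound $E_Q\vartheta_k^{-1}$. By Anderson's inequality we may replace $e_k(s)$ by $R^{10n}_{t_{k-1}+s/n}/\rho$. This process is stationary in $s$, has variance $V\asymp1$, and has only frequencies $|\lambda|\ge10$. For such $\lambda$ and every real unit vector $f\in L^2[0,1]$,
$$
\Big|\int_0^1e^{i\lambda s}ds\Big|^2\le0.04,\qquad\Big|\int_0^1f(s)e^{i\lambda s}ds\Big|^2\le\sup_x\int_0^1\cos^2(\lambda s+x)\,ds\le0.55 .
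$$
After subtraction of its mean over $[0,1]$, the process therefore has covariance eigenvalues $l_i$ with $\sum l_i\ge0.96V$ and $\max l_i\le0.55V$. Hence $\sum_{i<j}l_il_j\ge c$, and
$$
E_Q\vartheta_k^{-1}\le\int_0^\infty(\pi x)^{-1/2}\prod_i(1+2xl_i)^{-1/2}dx\le\int_0^\infty x^{-1/2}(1+cx^2)^{-1/2}dx<\infty.\qquad∎
$$

The discretization error in $h_k$ is of order $\rho$. When $N\to\infty$ this exceeds the accuracy we want for $\beta_0$. The next lemma shows that these errors cancel.

**Lemma 4.** *Let $N\to\infty$, let $f$ be a Schwartz function, and let $K>0$. Then*
$$
\sup_{|z|\le K}\Big|\sum_kf(U_k-z)\eta_k\Big|=O_P(\sqrt N)
$$
*for $\eta_k=d_k$ and for $\eta_k=\int_0^1e_k$. If $\int f=0$, the same holds for $\eta_k=1$, $\eta_k=d_k^2$ and $\eta_k=\int_0^1e_k^2$.*

**Proof.** Work under $Q$, and let $G_k$ be the centred version of $d_k$ or of $e_k(s)$. The means are $O(1/N)$ by (5.3), so centring changes the sums by $O_P(1)$, by Lemma 3(i). It suffices to prove
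$$
E_Q\Big|\sum_kf(U_k-z)\eta_k\Big|^2\le CN,\tag{5.8}
$$
uniformly in $z$ and $s$, for $\eta_k=G_k$, for $\eta_k=G_k^2-E_QG_k^2$, and, when $\int f=0$, for bounded deterministic $\eta_k$. We can then integrate over $s$. The supremum over $z$ follows by applying (5.8) also to $f'$ and using Sobolev's inequality.

By (5.5) and Plancherel's theorem, the left side of (5.8) is at most
$$
\frac{C\rho}\varepsilon\int|\hat f(\lambda)|^2\sum_{k,l}\big|E_Q[\eta_k\eta_le^{i\lambda(U_k-U_l)}]\big|\,d\lambda.\tag{5.9}
$$
Put $m=|k-l|$. Since $U_k=Y_{t_{k-1}}/\rho-e_k(0)$, there is $m_0$ such that $\operatorname{Var}(U_k-U_l)\ge cm^{2a}$ for $m\ge m_0$. The terms with $m<m_0$ contribute $O(N)$.

For deterministic $\eta_k$, use $\sum_{m\ge1}e^{-c\lambda^2m^{2a}}\le C|\lambda|^{-1/a}$. This is integrable against $|\hat f|^2$, because $\hat f(0)=0$ and $1/a\le2$.

For the other cases put $\varrho_m=n^{2a}\int\mu_n(u)\mu_n(u+m/n)\,du$. By (A3),
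$$
\sum_{|j|\le m}\varrho_j\le Cn^{D}(\mu\otimes\mu)\{|u-u'|\le(m+6)/n\}\le C(1+m)^D.\tag{5.10}
$$
By (5.3), $r:=\operatorname{Cov}(G_k,G_l)$ is $O(\varrho_m)$. Up to sign, $U_k-U_l$ is a sum of $m$ consecutive $d_j$. So its covariances $x,x'$ with $G_k,G_l$ are $O(m^D)$. Gaussian integration by parts shows that the expectation in (5.9) is $E_Qe^{i\lambda(U_k-U_l)}$ times
$$
r-\lambda^2xx'\qquad\text{or}\qquad 2r^2-4r\lambda^2xx'+\lambda^4(xx')^2,
$$
in the linear and the quadratic case respectively. In both cases its modulus has $\lambda$-integral at most $Cm^{-a}(\varrho_m+m^{D-1})$. Since $a>D$, (5.10) shows that the sum over $m$ is bounded. Thus (5.9) is at most $C(\rho/\varepsilon)n\varepsilon=CN$. ∎

We also need the converse of Lemma 3(i), with probability close to one.

**Lemma 5.** $\displaystyle\lim_{K\to\infty}\liminf_{n\to\infty}P\big(\#\{k:|U_k|\le K\}\ge N/K\big)=1.$

**Proof.** Suppose first that $N$ is bounded. At a sign change, $|U_k|\le|d_k|\le\omega_k$, so $|U_k|\le2\omega_k^3/(1+U_k^2)$. This is $O_P(1)$ by Lemma 3(i), which proves the claim.

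Now let $N\to\infty$. Let $I'$ be the window with $M$ doubled, and put $L(y)=\int_{I'}\varphi_y(Y_t)dt$ and $L=L(\rho)$. Since $\varphi_1(U_k+e_k(s))\le C\omega_k^3(1+|U_k|)^{-3}$,
$$
NL\le\#\{k:|U_k|\le K\}+\frac CK\sum_k\frac{\omega_k^3}{1+U_k^2}.
$$
Let $\mathcal Z$ be the event that $Y$ has a zero in $I$. By Lemmas 2 and 3 it suffices to show that
$$
Q_n(\mathcal Z,\ L\le x_n)\to0\quad\text{for all }Q_n\in\mathcal Q\text{ and }x_n\to0.\tag{5.11}
$$

Put $\ell_j=2^{-j}\varepsilon^{1/(1-a)}$ and $y_j=\varepsilon\ell_j^a=2^{-ja}\ell_0$. Since $n\ell_0\to\infty$, we have $\rho/y_j\to0$ for fixed $j$. Write $Y=Y^{(j)}+R^{(j)}$ with $R^{(j)}=R^{c_1/\ell_j}$. Let $\mathcal G_j$ be generated by $\zeta$, $A$ and the frequencies $|\lambda|\le c_1/\ell_j$ of $S$. Then $Y^{(j)}$ is $\mathcal G_j$-measurable and $R^{(j)}$ is independent of $\mathcal G_j$.

*Step 1: $L$ is nearly $\mathcal G_j$-measurable.* For $y\ge\rho$, (5.5) and Plancherel's theorem give
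$$
E_Q|L-L(y)|^2\le C\int\min(1,y|\lambda|)^4(\varepsilon|\lambda|)^{-1/a}d\lambda\le C(y/\ell_0)^{1/a-1}.
$$
By (5.5) and (5.7), replacing $Y$ by $Y^{(j)}$ changes $L(y)$ by at most $Cy_j/y$ in $L^1$. Take $y=\sqrt{y_j\ell_0}$. We obtain $\mathcal G_j$-measurable variables $L_j$ with
$$
\limsup_nE_Q|L-L_j|\le C2^{-cj}.\tag{5.12}
$$

*Step 2: a zero produces a good scale.* Fix $J$ and cover $I$ by consecutive intervals $[t,t+\ell_{2J}]$. For $J<j\le2J$, let $\mathcal E_j\in\mathcal G_j$ be the event that one of their left endpoints $t$ satisfies
$$
q_j(t):=\int_0^1\big(Y^{(j)}_{t+s\ell_j}/y_j\big)^2ds\le K_0.
$$
We claim that, for a constant $K_0$ not depending on $J$,
$$
Q\Big(\mathcal Z\setminus\bigcup_{J<j\le2J}\mathcal E_j\Big)\le C2^{-J}.\tag{5.13}
$$

Consider the Gaussian vector $\Xi_t\in L^2[0,1]^J$ with components $s\mapsto(Y^{(j)}_{t+s\ell_j}-Y_t)/y_j$. Since $\ell_j\le y_j$, we have $E_Q\|\Xi_t\|^2\le CJ$. Its covariance operator is bounded uniformly in $J$. To see this, write each component as $(Y_{t+s\ell_j}-Y_t)/y_j-R^{(j)}_{t+s\ell_j}/y_j$, and pair $\Xi_t$ with a vector whose components have norms $p_j$. Each of the two resulting terms has variance at most
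$$
C\int\Big(\sum_jp_j\ell_j^{-a}\min(1,|\lambda|\ell_j)\Big)^2\nu(d\lambda)
\le C\sum_jp_j^2\ell_j^{-a}\int|\lambda|^a\min(1,|\lambda|\ell_j)\,\nu(d\lambda)\le C\sum_jp_j^2 .
$$
The first inequality uses Cauchy–Schwarz and $\sum_j\ell_j^{-a}\min(1,|\lambda|\ell_j)\le C|\lambda|^a$. The second uses (5.6). It follows that $E_Q\exp(c\|\Xi_t\|^2)\le e^{CJ}$.

Let $o_t=\sup_{0\le s\le\ell_{2J}}|Y_{t+s}-Y_t|$. The variable $o_t/y_{2J}$ is uniformly sub-Gaussian, by the Dudley and Borell inequalities. Hence $\Gamma_t=2\|\Xi_t\|^2+2\sum_j(o_t/y_j)^2$ satisfies $Q(\Gamma_t>K_0J)\le e^{(C-cK_0)J}$.

If $[t,t+\ell_{2J}]$ contains a zero of $Y$, then $|Y_t|\le o_t$ and $\sum_jq_j(t)\le\Gamma_t$. If moreover no $\mathcal E_j$ occurs, then $\Gamma_t>K_0J$. Neither $o_t$ nor $\Gamma_t$ involves $\zeta$. So (5.5) and Cauchy–Schwarz bound the left side of (5.13) by
$$
\sum_t\frac2\varepsilon E_Q\big[o_t1_{\{\Gamma_t>K_0J\}}\big]\le C\frac{y_{2J}}{\ell_{2J}}e^{(C-cK_0)J/2}\le C4^Je^{(C-cK_0)J/2}.
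$$
A large $K_0$ gives (5.13).

*Step 3: a good scale produces occupation time.* On $\mathcal E_j$, take the first $t$ with $q_j(t)\le K_0$. The set $F=\{s\in[t,t+\ell_j]:|Y_s^{(j)}|\le\sqrt{2K_0}\,y_j\}$ has measure at least $\ell_j/2$. Put $L'=\int_F\varphi_\rho(Y_s)ds\le L$. By (5.7), the density of $(R^{(j)}_s,R^{(j)}_{s'})$ is at most $C/(y_j\varepsilon|s-s'|^a)$ for $s,s'\in F$. For large $n$ we therefore have
$$
E_Q[L'|\mathcal G_j]\ge c\,\ell_j/y_j,\qquad E_Q[L'^2|\mathcal G_j]\le C(\ell_j/y_j)^2 .
$$
The Paley–Zygmund inequality gives $Q(L\ge c4^{-J}|\mathcal G_j)\ge p_0$ on $\mathcal E_j$, where $p_0>0$ does not depend on $j$ or $J$.

*Step 4: conclusion.* Fix $x>0$. Split the event $\{L_J\le2x\}\cap\bigcup_j\mathcal E_j$ according to the first $j$ for which $\mathcal E_j$ occurs, and apply Step 3 to each piece. Together with (5.13), this yields
$$
p_0\,Q(\mathcal Z,\ L\le x)\le Q(c4^{-J}\le L\le3x)+2x^{-1}E_Q|L-L_J|+C2^{-J}.
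$$
By (5.5), $E_QL\le C$. We may thus assume that $L$ converges in law under $Q_n$, to $L_\infty$ say. Let $n\to\infty$ and then $J\to\infty$, using (5.12). We get
$$
p_0\limsup_nQ_n(\mathcal Z,\ L\le x)\le \Pr(0<L_\infty\le3x).
$$
The right side tends to zero as $x\downarrow0$, which proves (5.11). ∎

We return to the law $P$. The remaining lemmas use the following notation.

**(N6)** $g_k=b_1(X_{t_{k-1}},h_k)$ and $Z_k(\alpha)=\sqrt nP_k(\alpha)/(\varepsilon\rho)$. We write $Z_k(\alpha_0)=\varsigma_k\xi_k+r_k$, where $\varsigma_k\xi_k=\frac{\sqrt n}\rho\int_{I_k}\gamma\,dW$. If $\varsigma_k=0$, we take $\xi_k=\sqrt n\Delta_kW$.

Given $\mathcal F_{t_{k-1}}$, the variables $\xi_k,\dots,\xi_{k+3}$ are independent and standard normal. With probability tending to one, $X$ is bounded by a constant, and for all $k$, $0\le i\le3$ and $t\in[t_{k-1},t_{k+3}]$,
$$
c(|U_k|-\omega_k)\le\varsigma_{k+i}\le C(|U_k|+\omega_k),\qquad |X_t-X_{t_{k-1}}|\le\frac Cn+\frac{C\varepsilon\rho\log n}{\sqrt n}(|U_k|+\omega_k).
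$$
The last bound is a conditional Gaussian tail bound. On this event the Lipschitz condition gives
$$
\frac{|b(X_t,H(X_{t-\cdot}),\alpha_0)-b(X_{t_{k-1}},h_k,\alpha_0)|}{\varepsilon\rho\sqrt n}\le\bar r_k:=C\Big(\frac{\omega_k}{\varepsilon\sqrt n}+\frac{|U_k|\log n}n\Big),\tag{5.14}
$$
and in particular $|r_k|\le\bar r_k$.

By Lenglart's inequality, a sum of nonnegative adapted terms inherits any $O_P$ bound on the sum of their conditional expectations. Suppose that $\eta_k$ are martingale differences whose conditional variances are, with probability tending to one, all at most $C(|U_k|+\omega_k)^p$. Then, for Schwartz $f$,
$$
\sup_{|z|\le K}\Big|\sum_kf(U_k-z)\eta_k\Big|=O_P(\sqrt N).\tag{5.15}
$$
This follows from Lemma 3(i) and Lenglart's inequality, applied to the squared norm of the sum in the Sobolev space $H^1[-K,K]$.

**Lemma 6.** $\tilde\beta-\beta_0=O_P(\rho)$.

**Proof.** Let $V_k=(\varsigma_{k+i}\xi_{k+i}-\varsigma_k\xi_k)_{i=1,2,3}$. By (5.14),
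$$
\big(1+(|V_k|+C\bar r_k)^2\big)^{-2}\le\chi_k\le\chi_k^+:=\big(1+(|V_k|-C\bar r_k)_+^2\big)^{-2}.
$$
As a function of $V_k\in\mathbb R^3$, the upper bound has integral at most $C(1+\bar r_k)^3$. If $|U_k|\ge2\omega_k$, the conditional density of $V_k$ is at most $C|U_k|^{-3}$. Otherwise we use $\chi_k^+\le1$. In both cases,
$$
E\big[|U_k|\chi_k^+\,\big|\,\mathcal F_{t_{k-1}}\big]\le\frac{C\omega_k^3}{1+U_k^2}+C|U_k|\Big(\frac{\log n}n\Big)^3 .
$$
Here $|U_k|\le Cn$. Summing separately over the residue classes of $k$ modulo $4$ gives $\sum|U_k|\chi_k=O_P(N)$.

In the same way, $\sum_{|U_k|\le K}\chi_k^{-1}=O_P(N)$ for each $K$. By Cauchy–Schwarz and Lemma 5, $(\sum\chi_k)^{-1}=O_P(1/N)$. Finally, $|\tilde\beta-\beta_0|\le\rho\sum|U_k|\chi_k/\sum\chi_k$. ∎

For the last lemma put $\Theta_k=\int_0^1(U_k+e_k)^2-\frac12U_k^2-\frac12U_{k+1}^2$ and
$$
\mathcal A(z)=\sum_kw(U_k-z)g_k\varsigma_k\xi_k,\qquad\mathcal M(z)=\sum_k\psi(U_k-z)\{\varsigma_k^2(\xi_k^2-1)+\Theta_k\}.
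$$

**Lemma 7.** *Let $\beta=\beta_0+\rho z$. Uniformly in $|z|\le K$, the quantities*
$$
\upsilon(z)=\frac{\alpha^*(\beta)-\alpha_0}{\varepsilon\rho\sqrt n},\qquad z^*(z)=\frac{\beta^*(\beta)-\beta_0}\rho
$$
*are $O_P(N^{-1/2})$. If $N\to\infty$, then, again uniformly, $\mathcal A$, $\mathcal M$ and their derivatives are $O_P(\sqrt N)$, and*
$$
\upsilon(z)=\frac{\mathcal A(z)+o_P(\sqrt N)}{\sum w(U_k-z)g_k^2},\qquad z^*(z)=-\frac{\mathcal M(z)+z\,O_P(\sqrt N)+o_P(\sqrt N)}{2\sum w(U_k-z)}.\tag{5.16}
$$

**Proof.** By (A4), with probability tending to one, $|g_k|\ge c$ in the windows. So Lemma 5 shows that both denominators in (5.16) have reciprocal $O_P(1/N)$. By the least squares formula, the exact numerator of $\upsilon$ is $\mathcal A(z)+\sum w(U_k-z)g_kr_k$. The last sum is $O_P(N/(\varepsilon\sqrt n))=o_P(\sqrt N)$, by (5.14), Lemma 3(i) and (5.1). Together with (5.15), this proves the claims on $\upsilon$ and $\mathcal A$.

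By definition, $z^*=z-\Sigma/(2\sum w(U_k-z))$, where
$$
\Sigma=\sum_k\psi(U_k-z)\big\{(\varsigma_k\xi_k+r_k-g_k\upsilon)^2-\tfrac12(U_k-z)^2-\tfrac12(U_{k+1}-z)^2\big\}.
$$
If $N$ is bounded, Lemma 3(i) gives $\Sigma=O_P(1)$, which suffices.

Let $N\to\infty$, and expand the first square. The terms containing $r_k$ contribute $o_P(\sqrt N)$, as above. The other terms containing $\upsilon$ contribute $O_P(1)$, by (5.15) and Lemma 3(i). By (A1) and (A2), $|\sigma(y)^2-y^2|\le C|y|^3$. So replacing $\varsigma_k^2$ by $\int_0^1(U_k+e_k)^2$ costs $O_P(N\rho)=o_P(1)$. Writing $\psi_k=\psi(U_k-z)$, we find
$$
\Sigma=\mathcal M(z)+2z\sum\psi_k\,(U_k-z)+z^2\sum\psi_k+z\sum\psi_kd_k+o_P(\sqrt N).
$$
The functions $\psi(u)$ and $u\psi(u)-w(u)$ have integral zero, so Lemma 4 gives the second formula in (5.16). Finally,
$$
\Theta_k=U_k\Big(2\int_0^1e_k-d_k\Big)+\int_0^1e_k^2-\tfrac12d_k^2 .
$$
Hence Lemma 4 and (5.15) show that $\mathcal M$ and $\mathcal M'$ are $O_P(\sqrt N)$. ∎

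**Proof of Theorem 1.** Lemmas 6 and 7 give $\hat\beta-\beta_0=O_P(\rho/\sqrt N)$ and $\hat\alpha-\alpha_0=O_P(\varepsilon\rho\sqrt{n/N})$. These are the stated rates.

For uniformity, let the true parameter move with $n$ within distance $\varepsilon$ of $\theta_0$. Define $Y$, $U_k$ and $r_k$ with the true parameter, and keep $X^0,Y^0,\gamma^0$ unchanged. The differences $X-X^0$ and $Y-Y^0$, and the difference of drifts in Lemma 2, are still $O(\varepsilon)$ in every $L^p$. So all the proofs above apply without change. ∎

The next proof uses the following criterion (Jacod and Shiryaev [9, Chapter V, §4]). For each $n$, consider two laws of a finite random sequence that have the same initial distribution. Suppose that the sum of the squared Hellinger distances between their successive conditional distributions tends to zero in probability under the first law. Then the total variation distance between the two laws tends to zero.

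**Proof of Theorem 2.** *A construction of the solution.* Let $B$ be a Wiener process independent of the initial segment. Given a parameter and numbers $z_1,\dots,z_n$, we build a path $X$ one interval at a time. Once it is built up to $t_{k-1}$, the functions $H(X_{t-\cdot})$ and $\gamma_t$ are determined on $I_k$. Let $\|\cdot\|_k$ be the norm of $L^2(I_k)$, and put
$$
M_t=\int_{t_{k-1}}^t\gamma\,dB,\qquad q_t=\|\gamma\|_k^{-2}\int_{t_{k-1}}^t\gamma_s^2ds,
$$
with $q_t=n(t-t_{k-1})$ if $\|\gamma\|_k=0$. For $z\in\mathbb R$, let $x(z)$ solve
$$
x_t(z)=X_{t_{k-1}}+\int_{t_{k-1}}^tb\big(x_s(z),H(X_{s-\cdot}),\alpha\big)ds+\varepsilon\{M_t+q_t(z-M_{t_k})\},\qquad t\in I_k,\tag{5.17}
$$
and continue the path by $x(z_k)$.

Suppose each $z_k$ is drawn from $\mathcal N(0,\|\gamma\|_k^2)$, given the initial segment, $B$ and $z_1,\dots,z_{k-1}$. Given the past up to $t_{k-1}$, the term in braces then has the law of $\int_{t_{k-1}}^t\gamma\,dW$. So the path has the law of the solution. By Gronwall's inequality, $\Phi_k(z)=x_{t_k}(z)/\varepsilon$ is a bijection of $\mathbb R$ whose difference quotients are $1+O(1/n)$.

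*A second path with the same data.* Build $X$ in this way under $\theta_0$. Build a second path $X'$ with parameter $\theta_n$, the same initial segment and the same $B$. We mark its ingredients by primes. For $X'$ use the inputs
$$
z_k'=T_k(z_k),\qquad T_k=(\Phi_k')^{-1}\circ\Phi_k .
$$
Then $X'_{t_k}=X_{t_k}$ for all $k$. The inputs $z_1,\dots,z_{k-1}$ can be recovered from $z'_1,\dots,z'_{k-1}$, so the conditional law of $z_k'$ is the image of $\mathcal N(0,\|\gamma\|_k^2)$ under $T_k$. If it were $\mathcal N(0,\|\gamma'\|_k^2)$ instead, the data would have law $P^n_{\theta_n}$. It thus suffices to show that the Hellinger distances $\mathsf H_k$ between these two conditional laws satisfy $\sum\mathsf H_k^2\to0$ in probability.

*The two paths are close.* Put $\eta=|\beta_n-\beta_0|+|\alpha_n-\alpha_0|/(\varepsilon\sqrt n)$, so that $\eta=o(\sqrt{\rho/n})$. With probability tending to one, $X$ is bounded by a constant and, for all $k$,
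$$
\sup_{I_k}|M-M'|\le\|\gamma-\gamma'\|_k\log n,\qquad|z_k|+|M_{t_k}|\le\|\gamma\|_k\log n .
$$
Comparing the unit vectors $\gamma/\|\gamma\|_k$ and $\gamma'/\|\gamma'\|_k$ gives
$$
\|\gamma\|_k\sup_{I_k}|q-q'|\le4\|\gamma-\gamma'\|_k,
$$
which also holds trivially if either norm vanishes.

Suppose $|X-X'|\le\eta$ up to time $t_{k-1}$. Then $\|\gamma-\gamma'\|_k\le C\eta/\sqrt n$. By (5.17) and Gronwall's inequality,
$$
\sup_{I_k}|x(z)-x'(z)|\le C\varepsilon n^{-1/2}\eta\log n\qquad\text{for }z\in\{0,z_k\}.
$$
Since $x'_{t_k}(z'_k)=x_{t_k}(z_k)$, the same bound holds for $\varepsilon|z_k-z_k'|$, and hence for $\sup_{I_k}|X-X'|$. For large $n$ this bound is at most $\eta$. By induction, $|X-X'|\le\eta$ on $[-\delta,1]$.

*The Hellinger distances.* The term in braces in (5.17) vanishes at $z=0$, $t=t_k$. Therefore
$$
|T_k(0)|\le C|\Phi_k(0)-\Phi_k'(0)|\le\frac C{n\varepsilon}\big(|\alpha_n-\alpha_0|+\eta\big)\le\frac{C\eta}{\sqrt n}.
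$$
The map $T_k$ has derivative $1+O(1/n)$ almost everywhere. By the change of variables formula, the image of $\mathcal N(0,\|\gamma\|_k^2)$ under $T_k$ is within Hellinger distance $C/n$ of $\mathcal N(T_k(0),\|\gamma\|_k^2)$. The latter is within $C(|T_k(0)|+\|\gamma-\gamma'\|_k)/\|\gamma\|_k$ of $\mathcal N(0,\|\gamma'\|_k^2)$. Since $n\|\gamma\|_k^2=\rho^2\varsigma_k^2$, Lemma 3(ii) gives
$$
\sum_k\mathsf H_k^2\le\frac Cn+\frac{C\eta^2}{\rho^2}\sum_k\varsigma_k^{-2}=\frac Cn+O_P\Big(\frac{n\eta^2}\rho\Big)=o_P(1).
$$

This proves the first assertion. An estimator with a better uniform rate would consistently distinguish $\theta_0$ from a suitable sequence $\theta_n$ as in the theorem, which is impossible. ∎

**Proof of Theorem 3.** Here $\rho\sim\varepsilon/\sqrt n$, $N\sim\varepsilon\sqrt n\to\infty$, $h_k=X_{t_{k-1}-\delta}$, $e_k(0)=0$ and $e_k(1)=d_k$. By (5.4) we may restrict all sums to $|t_k-t_*|\le\sqrt\varepsilon$. On this range $g_k\to g$ uniformly in probability. On the corresponding range around $t_*-\delta$, the drift of $X$ tends to $v$ and $\gamma$ tends to $\gamma_*$, also uniformly in probability.

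Put $\mathcal L_n=N^{-1}\sum\varphi_1(U_k)$. By Lemma 7, both $\beta^*(\tilde\beta)$ and $\hat\beta$ correspond to $z=o_P(1)$. So (5.16) gives
$$
\frac{\hat\alpha-\alpha_0}{\varepsilon\sqrt\rho}=\frac{\mathcal A(0)/\sqrt N}{g^2\sqrt{2\pi}\,\mathcal L_n}+o_P(1),\qquad
\frac{\hat\beta-\beta_0}{\sqrt{\rho/n}}=-\frac{\mathcal M(0)/\sqrt N}{2\sqrt{2\pi}\,\mathcal L_n}+o_P(1).\tag{5.18}
$$

*Step 1: a law of large numbers.* Let $G(u,e)$ be either $\int_0^1\varphi_1(u+e(s))ds$, or a Schwartz function of $u$ times a polynomial in integrals $\int_0^1s^ie(s)^jds$. With $B$ a Wiener process,
$$
\frac1N\sum_kG(U_k,e_k)=\mathcal L_n\int EG(u,\gamma_*B)\,du+o_P(1).\tag{5.19}
$$
Indeed, given $\mathcal F_{t_{k-1}-\delta}$, the process $e_k$ differs from $\gamma_*\sqrt n(W_{t_{k-1}-\delta+\cdot/n}-W_{t_{k-1}-\delta})$ by $o_P(1)$ in conditional $L^p$, uniformly in $k$. By Lemma 3(i) we may make this replacement. The terms minus their conditional means $EG(u,\gamma_*B)|_{u=U_k}$ then form a martingale with bracket $O_P(N)$. Finally, apply Lemma 4 to the Schwartz function $EG(\cdot,\gamma_*B)$ minus the multiple of $\varphi_1$ with the same integral.

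*Step 2: the limit of $\mathcal L_n$.* Let $k_*$ be the first $k$ with $|U_k|\le\sqrt N$, or $n$ if there is none. By Lemma 5, such a $k$ exists with probability tending to one. Then $T=t_{k_*-1}-\delta$ is a stopping time, and $T=t_*-\delta+O_P(\varepsilon)$. Our weights decay rapidly, so by Lemma 3(i) the terms with $k<k_*$ are negligible in all the sums below. Put
$$
B^n_u=\varepsilon^{-1}(W_{T+\varepsilon^2u}-W_T),\qquad x_u=\varepsilon^{-2}(X_{T+\varepsilon^2u}-\beta_0).
$$
Then $B^n$ is a Wiener process and $x_0=O_P(N^{-1/2})$. On the range considered, the drift and diffusion coefficients of $x$ tend uniformly to $v$ and $\gamma_*$. By (5.19) with the first choice of $G$,
$$
\mathcal L_n=\int\varphi_{\rho/\varepsilon^2}(x_u)\,du+o_P(1),
$$
where the integral is over that range and $\rho/\varepsilon^2\to0$.

Apply Itô's formula on $[0,u_0]$ to the convolution of $x\mapsto x_+$ with $\varphi_{\rho/\varepsilon^2}$, and compare with Tanaka's formula. This shows that the integral over $[0,u_0]$ differs by $o_P(1)$ from the occupation density at zero of $vu+\gamma_*B^n_u$ on $[0,u_0]$. By Doob's inequality on dyadic blocks, $|x_u|\ge|v|u/2$ on the rest of the range, with probability at least $1-C/u_0-o(1)$. Hence
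$$
\mathcal L_n=\mathcal L(B^n)+o_P(1),
$$
where $\mathcal L(B)$ is the total occupation density at zero of $vu+\gamma_*B_u$. It is classical that $\mathcal L(B)$ is exponential with mean $1/|v|$; see, for example, [6].

*Step 3: the terms $\Theta_k$.* Integration by parts gives
$$
\Theta_k=\int_0^1(\tfrac12-s)\,d(U_k+e_k)^2=\int_0^1(1-2s)(U_k+e_k)\,de_k+\int_0^1(\tfrac12-s)\,d\langle e_k\rangle .
$$
The drift of $e_k$ is $O_P(1/N)$, so it contributes $O_P(1)$ to $\sum\psi(U_k)\Theta_k$. The last integral is at most a constant times the oscillation of $\gamma^2$ on $I_k-\delta$. By Lemma 1 this is $O_P(n^{-1/3})$ uniformly in $k$. Its contribution is $O_P(Nn^{-1/3})=o_P(\sqrt N)$.

Thus $N^{-1/2}\sum\psi(U_k)\Theta_k$ is, up to $o_P(1)$, the terminal value of a continuous local martingale started at $T$. By (5.19), its bracket is $V_1\mathcal L(B^n)+o_P(1)$, where
$$
V_1=\int\psi(u)^2\Big(\frac{\gamma_*^2u^2}3+\frac{\gamma_*^4}6\Big)du .
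$$
Its covariation with $B^n$ has total variation at most $CN^{-3/2}\sum|\psi(U_k)|(|U_k|+\omega_k)=o_P(1)$.

We use the asymptotic Knight theorem [16, Chapter XIII, §2]: if the covariation of two sequences of continuous local martingales tends to zero uniformly in probability, their Dambis–Dubins–Schwarz Wiener processes converge jointly in law to independent ones. Since the law of $B^n$ is fixed, the measurable functional $\mathcal L(B^n)$ can be included in this convergence. Hence
$$
\Big(\mathcal L_n,\ N^{-1/2}\sum\psi(U_k)\Theta_k\Big)\xrightarrow{d}\big(\mathcal L,\sqrt{V_1\mathcal L}\;\mathsf z\big),
$$
where $\mathcal L=\mathsf e/|v|$ and $\mathsf z$ is an independent standard normal variable.

*Step 4: the terms with $\xi_k$.* On our range, $U_k,\varsigma_k,\Theta_k$ are $\mathcal F_{t_*-\delta/2}$-measurable. The $\xi_k$ are independent standard normal variables, independent of that $\sigma$-field. Replacing $g_k$ by $g$ changes $\mathcal A(0)$ by $o_P(\sqrt N)$, by Lenglart's inequality. Given $\mathcal F_{t_*-\delta/2}$, the two sums
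$$
N^{-1/2}\sum w(U_k)\varsigma_k\xi_k,\qquad N^{-1/2}\sum\psi(U_k)\varsigma_k^2(\xi_k^2-1)
$$
are uncorrelated, and they satisfy Lyapunov's condition by Lemma 3(i).

The variable $\int_0^1(u+\gamma_*B)^2$ has mean $u^2+\gamma_*^2/2$ and second moment $u^4+\frac73\gamma_*^2u^2+\frac7{12}\gamma_*^4$. By (5.19), the two conditional variances are $V_0\mathcal L_n+o_P(1)$ and $V_2\mathcal L_n+o_P(1)$, where
$$
V_0=\int e^{-u^2}\Big(u^2+\frac{\gamma_*^2}2\Big)du=\frac{\sqrt\pi}2(1+\gamma_*^2),\qquad V_2=2\int\psi(u)^2\Big(u^4+\frac73\gamma_*^2u^2+\frac7{12}\gamma_*^4\Big)du .
$$
The conditional central limit theorem and Step 3 now give
$$
\Big(\mathcal L_n,\frac{\mathcal A(0)}{\sqrt N},\frac{\mathcal M(0)}{\sqrt N}\Big)\xrightarrow d\Big(\mathcal L,\ g\sqrt{V_0\mathcal L}\;\mathsf z_1,\ \sqrt{(V_1+V_2)\mathcal L}\;\mathsf z_2\Big).
$$
A direct computation gives $V_1+V_2=\sqrt\pi\,(45+45\gamma_*^2+8\gamma_*^4)/12$. Substituting into (5.18) proves the theorem. ∎
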